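# Nested Mixtures of Quantiles and Densities: Exact Smoothness and Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributions generated by a fixed basis when both distribution functions and quantile functions may be averaged, in any order and any number of times. For a finite smooth basis, either operation alone gives a smooth parametric model. Together they destroy smoothness by an amount that can be computed exactly. If the basis densities are smooth on a compact interval and lie between $a>0$ and $K^2a$, the densities of all nested mixtures are uniformly bounded in the Hölder–Zygmund class of order $2/(K-1)$. This order is sharp whenever two basis distribution functions cross with the extreme slopes. The minimax rate for estimating the density at the crossing is then exactly $N^{-2/(K+3)}$, even if the basis has only two members. We also prove that a weakly closed family of smooth distributions with finite means cannot be closed under both operations unless it has at most one member.

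## 1 Introduction

There are two standard ways to combine univariate distributions. Averaging their distribution functions gives a mixture of densities, and averaging their quantile functions gives a mixture of quantiles. Peng, Li and Uryasev (2023) develop the second construction as a counterpart of the first, and point out that the same basis produces two different families. This paper asks what lies in the smallest family that admits both constructions.

Earlier work treats the operations one at a time or compares them. Thomas and Ross (1980) and Genest (1992) study when quantile averaging stays within a family. Zobel and Munk (2026) study families closed under Wasserstein barycenters on the line, with applications to log-concave distributions. Alvarez and Orestes (2026) develop inference for quantile mixtures with many components. The two averages are compared in Lichtendahl et al. (2013), Chen et al. (2022) and Fakoor et al. (2023), and Taylor and Meng (2023) interpolate between them. We know of no earlier result on the regularity or statistical complexity of families closed under both.

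One might expect repeated averaging to be harmless. A mixture of densities inherits every bound on the derivatives of the distribution functions, and a mixture of quantiles inherits every bound on the derivatives of the quantile functions. We show that alternating the operations preserves only a finite number of derivatives. For a basis with densities between $a$ and $b$, the sharp guarantee for the distribution function is
$$
s=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}
$$
derivatives, in the Hölder–Zygmund sense. For example, the densities remain uniformly Lipschitz when $b/a<9$, and need not be Lipschitz in the limit when $b/a>9$. The loss has a statistical cost: two basis distributions can generate a nonparametric model, and we find its pointwise minimax rate up to constants.

The proofs borrow from the theory of composite materials. The number $s+1$ is the critical integrability exponent of the electric field in a planar linear conductor with contrast $b/a$. It was predicted from laminates by Milton (1986), established by Leonetti and Nesi (1997) using the theorem of Astala (1994), and shown to be sharp by Faraco (2003). Our alternating construction follows their staircase laminates. Our upper bound uses the sharp inequality and the special-function method of Burkholder (1984), whose connection with laminates is developed in Boros et al. (2013). These results concern linear problems. The additional work here is to obtain the exact regularity of a nonlinear response, including the endpoint, and the matching statistical lower bound.

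Section 2 defines the model, and Section 3 determines its smoothness. Section 4 treats general families closed under both operations. Section 5 gives the minimax rate. Section 6 explains where the exponent comes from, Section 7 works out two examples, and Section 8 lists what remains open. All proofs are in the appendices.

## 2 Nested Mixture Model

Let $I=$ number of basis distributions; $F_1,\dots,F_I=$ basis distribution functions; $f_1,\dots,f_I=$ their densities, when these exist; $F^{-1}=$ quantile function of $F$; $\|\cdot\|_q=$ the $L_q$ norm. "Smooth" means infinitely differentiable.

**Model formulation.** For $w\in[0,1]$, define the vertical average $V_w(F,G)$ and the horizontal average $H_w(F,G)$ by
$$
V_w(F,G)=(1-w)F+wG,\qquad H_w(F,G)^{-1}=(1-w)F^{-1}+wG^{-1}.
$$
A *nested mixture* is a distribution obtained from the basis by finitely many of these operations. The model $\mathcal M$ is the weak closure of the set of nested mixtures.

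Peng, Li and Uryasev (2023) also allow an intercept and unnormalized coefficients. For a basis with common support $[0,1]$, our normalization says exactly that the mixture keeps this support. If location and scale were free at every stage, the closure would contain all point masses, and hence all distributions.

**Elementary properties.** We use three facts.

- Both operations are weakly continuous, and the result lies between $\min(F,G)$ and $\max(F,G)$. Hence $\mathcal M$ is compact in the Lévy metric. It is the smallest weakly closed family that contains the basis and is closed under both operations.
- Slopes are averaged arithmetically by $V_w$ and harmonically by $H_w$. Hence bounds $a\le f\le b$ on a common support are preserved.
- Since $\|F-G\|_1=\|F^{-1}-G^{-1}\|_1$, for any third distribution $B$ we have
$$
\|V_w(F,B)-V_w(G,B)\|_1=\|H_w(F,B)-H_w(G,B)\|_1=(1-w)\|F-G\|_1 . \tag{1}
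$$

**Smoothness classes.** Let $J$ be a bounded open interval, $r>1$, and $n>r$ an integer. The Hölder–Zygmund space $\Lambda^r(J)$ consists of the continuous functions with
$$
\|F\|_{\Lambda^r(J)}=\sup_J|F|+\sup_{h>0,\ [x,x+nh]\subset J}h^{-r}|\Delta_h^nF(x)|<\infty,
$$
where $\Delta_h^n$ is the $n$-th difference with step $h$. The following facts are classical (DeVore and Lorentz, 1993, Chapters 2 and 6).

- Different choices of $n>r$ give equivalent norms.
- Members of $\Lambda^r(J)$ are continuously differentiable. For noninteger $r$, the space is the Hölder space $C^{\lfloor r\rfloor,\,r-\lfloor r\rfloor}$.
- On a subinterval of length $h$, the function $F$ is within $C\|F\|_{\Lambda^r(J)}h^r$ of a polynomial of degree less than $n$.

Fix a smooth kernel $k$ with compact support in $(0,1)$, integral one, and vanishing moments of orders $1,\dots,n$. For $f=F'$ and $[x,x+h]\subset J$, put
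$$
f_h(x)=\int k(y)f(x+hy)\,dy=-\frac1h\int k'(y)F(x+hy)\,dy .
$$
The polynomial approximation gives $|f_h(x)-f_{h/2}(x)|\le C\|F\|_{\Lambda^r(J)}h^{r-1}$. Summing over dyadic scales gives the first bound below, and the second is immediate:
$$
|f(x)-f_h(x)|\le C\|F\|_{\Lambda^r(J)}h^{r-1},\qquad |f_h(x)|\le Ch^{-2}\int_J|F| . \tag{2}
$$

## 3 Smoothness of Nested Mixtures

For $K>1$, let
$$
s=s(K)=\frac{K+1}{K-1}.
$$
The first result holds uniformly over the number of operations, their order and their weights.

**Proposition 1.** *Suppose (i) each basis distribution is carried by $[0,1]$ and has a smooth density on this closed interval; (ii) $a\le f_i\le b$ on $[0,1]$, where $0<a<b$. Let $K=\sqrt{b/a}$. Then*
$$
\sup_{F\in\mathcal M}\|F\|_{\Lambda^s(0,1)}\le C .
$$
*The constant depends only on $K$ and on a common bound for the first $\lceil s\rceil+1$ derivatives of the $F_i$.*

Thus the densities have smoothness $s-1=2/(K-1)$. The next result shows that any crossing with unequal slopes limits the smoothness. It allows unbounded supports.

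**Proposition 2.** *Suppose (i) the basis distributions have finite means; (ii) $F_-,F_+\in\mathcal M$ are continuously differentiable near $x_0$ and satisfy*
$$
F_-(x_0)=F_+(x_0),\qquad F_+'(x_0)=K^2F_-'(x_0)>0
$$
*for some $K>1$. Then $\mathcal M$ has a dense $G_\delta$ subset whose members do not belong to $\Lambda^r(J)$ for any $r>s(K)$ or any open interval $J$ containing $x_0$.*

Appendices A and B contain the proofs. We say that a basis satisfying the conditions of Proposition 1 has an *extremal crossing* at $x_0\in(0,1)$ if two of its distribution functions agree at $x_0$ and have densities $a$ and $b$ there. For such a basis the two propositions match. Every member of $\mathcal M$ has smoothness $s$, and a typical member, in the sense of Baire category, has no more.

## 4 Families Closed under Both Operations

Two distribution functions need not cross. However, if they are distinct, their horizontal average must cross one of their vertical averages. This leads to a general obstruction.

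**Proposition 3.** *Let $\mathcal F$ be a family of distributions with finite means, all carried by an open interval $D\subseteq\mathbb R$. Suppose (i) $\mathcal F$ is weakly closed; (ii) $\mathcal F$ is closed under $V_w$ and $H_w$ for every $w$; (iii) every distribution function in $\mathcal F$ is smooth on $D$. Then $\mathcal F$ has at most one member.*

Appendix C contains the proof. The family is not assumed to be finite-dimensional, and no uniform bound on derivatives is assumed. By Proposition 1, infinite differentiability cannot be replaced by any fixed finite order of differentiability.

As an application, take a finite basis with finite means and smooth positive densities on $\mathbb R$. Its mixture densities model is weakly closed. So is its mixture quantiles model, even with an intercept and arbitrary nonnegative coefficients. All nondegenerate members of these models are smooth and have full support. Consequently, any two distinct nondegenerate members of either model have a nested mixture outside that model.

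## 5 Minimax Rate of Density Estimation

Let $N=$ sample size; $\widehat f=$ an estimator based on $N$ independent observations from $F$; and
$$
\mathcal R_N(x)=\inf_{\widehat f}\ \sup_{F\in\mathcal M}\ \mathbb E_F|\widehat f-F'(x)|=\text{minimax risk at }x .
$$
The basis is known to the statistician.

**Proposition 4.** *Suppose the conditions of Proposition 1 hold.*

- *For all $x\in(0,1)$, we have $\mathcal R_N(x)\le CN^{-2/(K+3)}$. A kernel estimator attains this bound.*
- *If the basis has an extremal crossing at $x_0$, then $\mathcal R_N(x_0)\ge cN^{-2/(K+3)}$ for some $c>0$.*
- *If, in addition, $\min_iF_i<\max_iF_i$ throughout $(0,1)$, then the lower bound holds at every $x\in(0,1)$, with $c$ depending on $x$.*

Appendix D contains the proof. With only one of the two operations, the rate is $N^{-1/2}$. One projects the empirical distribution function, or the empirical quantile function, onto the model and uses the equivalence of norms in finite dimension. Proposition 4 therefore measures the price of allowing both.

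## 6 Discussion of the Exponent

Multiplying the variable by $\sqrt{ab}$ changes the density bounds to $1/K$ and $K$. We use this scale below.

### 6.1 Martingale Transforms

A nested mixture is described by a tree. Following a random branch moves a point on the graph of the mixture to a point on the graph of a basis function. This motion is a martingale in which one coordinate changes at a time, that is, a bi-martingale in the sense of Aumann and Hart (1986).

The sum of the two coordinates is a transform of their difference by predictable signs. For $q\ge2$, such a transform has norm at most $q-1$ on $L_q$. On the other hand, increments along a graph with slopes in $[1/K,K]$ satisfy
$$
|\Delta p-\Delta x|\le s^{-1}|\Delta p+\Delta x| .
$$
The two inequalities control the $q$-th moment of the increments when $q-1<s$. A derivative of order $j$ requires a moment of order $j+1$.

### 6.2 Alternating Averages

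Consider the operation
$$
A_\delta(G)=H_\delta\bigl(V_\delta(G,F_-),F_+\bigr). \tag{3}
$$
For small $\delta$, its iterates move the graph of $G$ along the planar flow
$$
\dot x=F_+^{-1}(p)-x,\qquad \dot p=F_-(x)-p . \tag{4}
$$
A crossing with slopes $1/K$ and $K$ is a stable node of this flow. Its eigenvalues are $-1+1/K$ and $-1-1/K$, and their ratio is $s$. That such ratios limit the smoothness of invariant curves is classical (Fenichel, 1971).

## 7 Case Study

The values in this section are exact consequences of the propositions.

### 7.1 Three Densities on the Unit Interval

For $0<\epsilon<1$, take
$$
f_1(x)=1+\epsilon\cos2\pi x,\qquad f_2(x)=1-\epsilon\cos2\pi x,\qquad f_3(x)=1+\epsilon(2x-1).
$$
Here $a=1-\epsilon$ and $b=1+\epsilon$. The functions $F_1$ and $F_2$ have an extremal crossing at $1/2$ and differ elsewhere in $(0,1)$. Also $F_3(1/2)\ne1/2$. Hence the following rates are exact at every interior point. If $f_3$ is removed, they remain exact at the median.

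| $\epsilon$ | $b/a$ | Smoothness of the density | Minimax rate |
|---|---|---|---|
| $5/13$ | $9/4$ | $4$ | $N^{-4/9}$ |
| $3/5$ | $4$ | $2$ | $N^{-2/5}$ |
| $4/5$ | $9$ | $1$ | $N^{-1/3}$ |
| $12/13$ | $25$ | $1/2$ | $N^{-1/4}$ |

Integer orders are understood in the Zygmund sense.

### 7.2 Two Normal Distributions

The distribution functions of $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$, with $\sigma>1$, cross at zero with $K=\sqrt\sigma$. If $\sigma>9$, a typical member of their model has a density that is not Lipschitz near zero.

The distribution functions of $\mathcal N(-m,1)$ and $\mathcal N(m,1)$ do not cross. Their equally weighted vertical and horizontal averages cross at zero, with density ratio $e^{m^2/2}$. Hence a typical distribution function in their model has smoothness at most $\coth(m^2/8)$, which is finite for every $m\ne0$.

## 8 Conclusion

Mixing densities and mixing quantiles are jointly compatible with only a finite amount of smoothness. We found the sharp amount in terms of the range of the basis densities, together with the corresponding pointwise minimax rate.

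Three questions remain. For a basis without an extremal crossing, Propositions 1 and 2 only bracket the exponent. For unbounded supports, we proved loss of smoothness but no matching guarantee. For integrated loss, the kernel estimator gives the same upper bound, but we have no matching lower bound.

## Appendix A. Proof of Proposition 1

Rescale so that the support is $[0,L]$ and the densities lie in $[1/K,K]$. Then $1/K\le L\le K$. Weak convergence in $\mathcal M$ is uniform convergence, which preserves bounds on differences. It therefore suffices to treat a finite nested mixture $F$. Constants depend only on the quantities named in the proposition, and "bounded" means bounded by such a constant.

### A.1 Martingale Representation

Represent $F$ by a finite binary tree. Each leaf carries a basis function. Each internal node carries the average $V_w$ or $H_w$ of its children, with $0<w<1$. Walk down from the root, choosing the children with probabilities $1-w$ and $w$, and stop at a leaf. This defines a finite filtered probability space. Write $F_\omega$ for the basis function at the final leaf.

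Given $x$, attach the point $(x,F(x))$ to the root. To each child of a vertical node, attach the point on its graph with the same abscissa as the parent's point. To each child of a horizontal node, attach the point with the same ordinate. The points met along the walk form a martingale. Its terminal value $(X(x),P(x))$ is smooth in $x$ and satisfies $P(x)=F_\omega(X(x))$.

Let $\mathcal H$ and $\mathcal V$ be the spans of the martingale differences at horizontal and at vertical nodes. The space of random variables is the orthogonal sum $\mathbb R\oplus\mathcal H\oplus\mathcal V$, and
$$
X(x)\in x+\mathcal H,\qquad P(x)\in F(x)+\mathcal V . \tag{5}
$$

### A.2 Tail Bound for Increments

We claim that, for $x,x+t\in[0,L]$ and $\lambda>0$,
$$
\mathbb P\bigl(|X(x+t)-X(x)|>\lambda|t|\bigr)\le C\lambda^{-s-1},\qquad \mathbb P\bigl(X'(x)>\lambda\bigr)\le C\lambda^{-s-1}. \tag{6}
$$
Subtract the martingale for $x$ from the martingale for $x+t$, and divide by $t\ne0$. The result $(Y_n,Z_n)$ is a martingale with $Y_0=1$, and only one coordinate moves at each node. Every node has slopes in $[1/K,K]$. Hence both coordinates stay positive and their ratio stays in $[1/K,K]$.

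Let $\psi(m)=m^s$ for $0\le m\le\lambda$, continued by its tangent line for $m>\lambda$. We use the following variant of Burkholder's function:
$$
U(y,z)=2\int_0^m\psi-\psi(m)|y-z|,\qquad m=\max(y,z).
$$
For $y<z$, we have $\partial_yU=\psi(z)$. For $y>z$, we have $\partial_yU=\psi(y)-\psi'(y)(y-z)$. The latter starts at $\psi(z)$ and is nonincreasing in $y$, because $\psi$ is convex. So $U$ is concave in $y$, and by symmetry it is concave in $z$. Jensen's inequality at each node gives
$$
\mathbb E\,U(Y_n,Z_n)\le U(1,Z_0)\le \frac{2K^{s+1}}{s+1}.
$$
When $1/K\le z/y\le K$, we have $|y-z|\le(1-1/K)m=2m/(s+1)$. Therefore
$$
U(y,z)\ge2\int_0^m\psi-\frac{2m\psi(m)}{s+1}=\frac{s(s-1)}{s+1}\,\lambda^{s-1}(m-\lambda)_+^2 .
$$
It follows that $\mathbb P(Y_n>2\lambda)\le C\lambda^{-s-1}$. This proves the first bound in (6). Letting $t\to0$ proves the second.

### A.3 Linearized Equation

Let $c$ be a random variable with values in $[1/K,K]$. For any random variable $R$, let $\mathcal TR$ be the minimizer of $\mathbb E[cY^2/2+RY]$ over $Y\in\mathcal H$. It is the unique $Y\in\mathcal H$ with $cY+R\perp\mathcal H$, and it is linear in $R$. We claim that
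$$
\|\mathcal TR\|_{q,\infty}\le C_q\|R\|_{q,\infty}\qquad\text{for }1+1/s<q<s+1, \tag{7}
$$
where $\|R\|_{q,\infty}^q=\sup_{y>0}y^q\,\mathbb P(|R|>y)$. The argument is the usual one for Beltrami equations; compare Astala et al. (2001).

Burkholder (1984) proved that multiplying the differences of a real martingale by predictable signs increases the $L_q$ norm by at most the factor
$$
B_q=\max\bigl(q-1,\,1/(q-1)\bigr).
$$
Put $Y=\mathcal TR$ and $Z=cY+R$. Since $Y\in\mathcal H$ and $Z\perp\mathcal H$, changing the signs at horizontal nodes turns $Z-Y$ into $Z+Y$. Moreover,
$$
Z-Y=\frac{c-1}{c+1}(Z+Y)+\frac{2R}{c+1},\qquad \left|\frac{c-1}{c+1}\right|\le\frac1s .
$$
Hence
$$
\|Z+Y\|_q\le B_q\|Z-Y\|_q\le \frac{B_q}{s}\|Z+Y\|_q+2B_q\|R\|_q .
$$
In the stated range $B_q<s$, so $\|Y\|_q\le C_q\|R\|_q$. A linear operator bounded on $L_{q_0}$ and $L_{q_1}$ is bounded on $L_{q,\infty}$ for $q_0<q<q_1$ (Bergh and Löfström, 1976, Section 5.3). This gives (7).

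### A.4 Local Polynomial Approximation

We now linearize repeatedly, as is done in nonlinear homogenization (Armstrong et al., 2020), and truncate at each stage to reach the endpoint.

Fix $x$ and $0<h\le L$. Let $t$ range over $|t|\le h$ with $x+t\in[0,L]$. Put
$$
\xi=X'(x),\qquad c=F_\omega'(X(x)),\qquad Y_t=X(x+t)-X(x),
$$
$$
R_t=P(x+t)-P(x)-cY_t .
$$
The variables $Y_t$ and $R_t$ are bounded, and $\xi\ge0$. Differentiating (5) gives $\xi\in1+\mathcal H$ and $c\xi\in F'(x)+\mathcal V$. Thus $Y_t-t\xi\in\mathcal H$ and $c(Y_t-t\xi)+R_t\perp\mathcal H$, so
$$
Y_t=t\xi+\mathcal TR_t . \tag{8}
$$
Orthogonality also gives
$$
F(x+t)-F(x)=\mathbb E\bigl[\xi\,(P(x+t)-P(x))\bigr]=tF'(x)+\mathbb E[\xi R_t]. \tag{9}
$$

Say that a random variable $Z$ has *order* $\gamma>0$ if
$$
\mathbb P(|Z|>\lambda^\gamma)\le C(h/\lambda)^{s+1}\qquad\text{for }0<\lambda\le1,
$$
with $C$ independent of the tree and of $x,h,t$. By (6), $Y_t$ and $h\xi$ have order $1$. We use three rules.

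1. Order $\gamma$ implies every smaller order, and is preserved by sums and by bounded factors. Orders add under multiplication. These statements follow from union bounds.
2. If $Z$ has some order, then $\mathbb P(|Z|>1)\le Ch^{s+1}$. Changing $Z$ on an event of probability $O(h^{s+1})$ preserves its order.
3. If $Z$ is bounded and has order $\gamma\in(1,s)$, then $\mathcal TZ$ has order $\gamma$. Indeed, $\|Z\|_{q,\infty}\le Ch^\gamma$ for $q=(s+1)/\gamma$, and (7) applies.

Consider the following statements for $1\le\gamma<s$. In both, the polynomial has bounded degree and random coefficients that do not depend on $t$.

- $(\mathrm a_\gamma)$ There is a polynomial $\pi$ with coefficients of order $1$ such that $Y_t-\pi(t/h)$ has order $\gamma$.
- $(\mathrm b_\gamma)$ There is a polynomial $\rho$ with bounded coefficients of order $2$ such that $R_t-\rho(t/h)$ has order $\gamma+1$.

Statement $(\mathrm a_1)$ holds with $\pi=0$.

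To see that $(\mathrm a_\gamma)$ implies $(\mathrm b_\gamma)$, apply Taylor's formula to $F_\omega$ with $n=\lceil s\rceil$:
$$
R_t=\sum_{j=2}^nc_jY_t^j+O(|Y_t|^{n+1}).
$$
The $c_j$ are bounded and do not depend on $t$. By rule 1, the remainder has order $\gamma+1$. So does $Y_t^j-\pi(t/h)^j$ for $j\ge2$, as one sees by factoring out $Y_t-\pi(t/h)$. Set $\rho=\sum_{j=2}^n c_j\pi^j$ on the event that all coefficients of $\pi$ lie in $[-1,1]$, and set $\rho=0$ otherwise. Rule 2 gives $(\mathrm b_\gamma)$.

Next, $(\mathrm b_\gamma)$ implies $(\mathrm a_{\gamma'})$ whenever $1<\gamma'<s$ and $\gamma'\le\gamma+1$. Take
$$
\pi(y)=h\xi y+(\mathcal T\rho)(y),
$$
where $\mathcal T$ acts on the coefficients. Rule 3, applied with order $\min(2,(1+s)/2)$, shows that the coefficients of $\pi$ have order $1$. By (8),
$$
Y_t-\pi(t/h)=\mathcal T\bigl(R_t-\rho(t/h)\bigr).
$$
The argument of $\mathcal T$ is bounded and has order $\gamma'$, so rule 3 applies again.

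After a number of steps depending only on $s$, we reach $(\mathrm b_\gamma)$ with $\gamma+1>s$. Put $W_t=R_t-\rho(t/h)$. By (6), $\mathbb E[\xi\mathbf 1_E]\le C\,\mathbb P(E)^{s/(s+1)}$ for every event $E$. Since $W_t$ is bounded,
$$
\mathbb E[\xi|W_t|]\le C\int_0^C\mathbb P(|W_t|>y)^{s/(s+1)}dy\le Ch^s\int_0^Cy^{-s/(\gamma+1)}dy\le Ch^s .
$$
By (9), $F(x+t)$ is within $Ch^s$ of
$$
F(x)+tF'(x)+\mathbb E[\xi\rho(t/h)],
$$
which is a polynomial in $t$ of bounded degree. Choose a fixed integer $d$ larger than this degree and larger than $s$. Then $|\Delta_{h/d}^dF(x)|\le Ch^s$ whenever $[x,x+h]\subset[0,L]$. This is the required bound. $\square$

## Appendix B. Proof of Proposition 2

Rescale so that $F_-'(x_0)=1/K$ and $F_+'(x_0)=K$. For $\tau>0$ and an integer $n>\tau$, use (3) to define
$$
G_\pm=A_{\tau/n}^{\,n}(F_\pm)\in\mathcal M .
$$
All members of $\mathcal M$ have finite means, so (1) gives
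$$
\|G_+-G_-\|_1=(1-\tau/n)^{2n}\|F_+-F_-\|_1\le Ce^{-2\tau}. \tag{10}
$$

Every iterate passes through the crossing point. One application of $A_\delta$ changes its slope there from $g\in[1/K,K]$ to
$$
\left(\frac{1-\delta}{(1-\delta)g+\delta/K}+\frac\delta K\right)^{-1}=g+\delta\,\frac{1-g^2}{K}+O(\delta^2).
$$
As $n\to\infty$, the slopes therefore converge to solutions of $\dot g=(1-g^2)/K$. The solutions starting from $K$ and $1/K$ satisfy
$$
\frac{g_\pm(\tau)-1}{g_\pm(\tau)+1}=\pm\frac1s\,e^{-2\tau/K},\qquad\text{so}\qquad g_+(\tau)-g_-(\tau)>\frac4s\,e^{-2\tau/K}. \tag{11}
$$
For each $\tau$, choose $n$ so large that $G_+'(x_0)-G_-'(x_0)$ obeys the same lower bound.

Suppose that $\mathcal M$ were a bounded subset of $\Lambda^r(J)$, with $r>s$ and $x_0\in J$. Apply (2) to $G_+-G_-$ and use (10). For all small $h$,
$$
\frac4s\,e^{-2\tau/K}\le Ch^{-2}e^{-2\tau}+Ch^{r-1}.
$$
Take $h=Me^{-(1-1/K)\tau}$ with $M$ fixed. Since $(s-1)(1-1/K)=2/K$, we get
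$$
\frac4s\le CM^{-2}+CM^{r-1}e^{-(r-s)(1-1/K)\tau}.
$$
Letting $\tau\to\infty$ and then $M\to\infty$ gives a contradiction.

Now consider the set $\{F\in\mathcal M:\|F\|_{\Lambda^r(J)}\le m\}$. It is weakly closed, by the Arzelà–Ascoli theorem. Suppose it had an interior point $G$ relative to $\mathcal M$. The Lévy distance from $G$ to $V_w(G,F)$ is at most $w$. So for some $w>0$ the set would contain $(1-w)G+wF$ for every $F\in\mathcal M$. This would bound $\mathcal M$ in $\Lambda^r(J)$ by $2m/w$, which we have excluded.

These sets are therefore nowhere dense. Apply Baire's theorem over integers $m$, rational $r>s$, and intervals $J\ni x_0$ with rational endpoints. $\square$

## Appendix C. Proof of Proposition 3

Suppose that $F,G\in\mathcal F$ are distinct. After exchanging them if necessary, let $(\alpha,\beta)\subseteq D$ be a component of the open set $\{F>G\}$. The function $H=H_{1/2}(F,G)$ belongs to $\mathcal F$ and lies between $F$ and $G$. On $(\alpha,\beta)$ we can therefore write
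$$
H(x)=(1-w(x))F(x)+w(x)G(x),
$$
where $w$ is smooth with values in $[0,1]$.

We first show that $w$ is not constant. The three distribution functions agree at $\alpha$ and at $\beta$, in the limiting sense if an endpoint is infinite. Call the common values $p_1<p_2$. If $w$ were constant, every continuous $\phi$ of at most linear growth would satisfy
$$
\int_{p_1}^{p_2}\phi\Bigl(\frac{F^{-1}+G^{-1}}2\Bigr)dp=(1-w)\int_{p_1}^{p_2}\phi(F^{-1})\,dp+w\int_{p_1}^{p_2}\phi(G^{-1})\,dp .
$$
On $(p_1,p_2)$ we have $F^{-1}<G^{-1}$. The choice $\phi(y)=y$ forces $w=1/2$. The choice $\phi(y)=\sqrt{1+y^2}$ then contradicts strict convexity.

Hence $w'(x_0)\ne0$ at some point $x_0$. The functions $H$ and $V_{w(x_0)}(F,G)$ agree at $x_0$ and have different derivatives there. Their vertical averages with weights $1/3$ and $2/3$ have different and positive derivatives there. By Proposition 2, the model generated by $F$ and $G$ has a member that is not smooth near $x_0$. This model is contained in $\mathcal F$, contrary to (iii). $\square$

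## Appendix D. Proof of Proposition 4

### D.1 Upper Bound

Use the kernel of Section 2, reflected when $x>1/2$. By Proposition 1 and (2), the kernel estimator with bandwidth $h<1/2$ has bias at most $Ch^{s-1}$. Its variance is at most $C/(Nh)$. The choice $h=\frac13N^{-1/(2s-1)}$ gives risk at most
$$
CN^{-(s-1)/(2s-1)}=CN^{-2/(K+3)}.
$$

### D.2 Lower Bound at the Crossing

Rescale as in Appendix A. Let $F_-$ and $F_+$ be the basis functions with slopes $1/K$ and $K$ at their common point $(x_0,p_0)$. Write $f_-=F_-'$ and $Q=F_+^{-1}$.

**A path in the model.** The operation $A_\delta$ moves graphs by the map $(x,p)\mapsto(x,(1-\delta)p+\delta F_-(x))$, followed by the map $(x,p)\mapsto((1-\delta)x+\delta Q(p),p)$. Both maps send $[0,L]\times[0,1]$ into itself. Their composition is an Euler step for (4), up to $O(\delta^2)$.

It follows that, for $\theta\in[0,1]$, the functions $A_{\tau/n}^{\,n}(V_\theta(F_-,F_+))$ converge uniformly to a member $G(\tau,\theta,\cdot)$ of $\mathcal M$. Its graph is the image of the graph of $V_\theta(F_-,F_+)$ under the flow at time $\tau$. This image is a smooth regular curve with slopes in $[1/K,K]$. Hence $G$ is smooth in all three variables.

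Put
$$
g=G_x,\qquad z=G_{xx},\qquad u=G_\theta,\qquad v=G_{\theta x},\qquad \beta=Q'(G)\,g .
$$
We will prove that, uniformly in $\theta$,
$$
\int_0^L\bigl(v^2+u^2(1+z^2)\bigr)\,dx\le Ce^{-(1+3/K)\tau}. \tag{12}
$$

**Equations along trajectories.** Let a dot denote $\partial_\tau+(Q(G)-x)\partial_x$. By (4), $\dot G=F_--G$. Differentiating in $x$ and $\theta$ gives
$$
\begin{aligned}
\dot g&=f_--\beta g, &\qquad \dot z&=(1-3\beta)z+f_-'-Q''(G)g^3,\\
\dot u&=-(1+\beta)u, &\qquad \dot v&=-2\beta v-\bigl(Q''(G)g^2+Q'(G)z\bigr)u .
\end{aligned}
$$
All initial values are bounded. Along a trajectory, define $\ell(\tau)=\int_0^\tau(\beta-1/K)$. The equation for $g$ gives
$$
2\beta+\frac{\dot g}{g}=\beta+\frac{f_-}{g}\ge2\sqrt{Q'(G)f_-}\ge\frac2K .
$$
Since $1/K\le g\le K$, integration yields
$$
\ell(\sigma)\le\ell(\tau)+\log K\qquad\text{for }0\le\sigma\le\tau. \tag{13}
$$
In particular, $\ell\ge-\log K$.

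Solving the equations for $u$ and $z$, and using (13), we obtain
$$
|u|\le Ce^{-(1+1/K)\tau-\ell(\tau)},\qquad |z|\le C(1+\tau)e^{(1-3/K)_+\tau}.
$$
Fix $\eta$ with $0<\eta<\min(1-1/K,\,2/K)$. Then
$$
|u|(1+|z|)\le Ce^{-2\tau/K-\ell(\tau)-\eta\tau}.
$$
The equation for $v$ and (13) now give
$$
|v|\le Ce^{-2\tau/K-2\ell(\tau)}\Bigl(1+\int_0^\tau e^{\ell(\sigma)-\eta\sigma}d\sigma\Bigr)\le Ce^{-2\tau/K-\ell(\tau)} .
$$

Change variables in the integral in (12) to the initial abscissa of the trajectory. Since $\partial_x(Q(G)-x)=\beta-1$, the Jacobian is $e^{-(1-1/K)\tau+\ell(\tau)}$. The new integrand is at most
$$
Ce^{-(1+3/K)\tau-\ell(\tau)}\le CKe^{-(1+3/K)\tau}.
$$
This proves (12).

**Two hypotheses.** Let $g_0$ and $g_1$ be the densities at $\theta=0$ and $\theta=1$, and choose $\tau$ so that $e^{(1+3/K)\tau}=N$. Since $g_1-g_0=\int_0^1v\,d\theta$, their Kullback–Leibler divergence satisfies
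$$
\mathrm{KL}(g_1,g_0)\le K\|g_1-g_0\|_2^2\le C/N .
$$
The point $(x_0,p_0)$ is an equilibrium of (4), and there $\dot g=(1-g^2)/K$. By (11),
$$
g_1(x_0)-g_0(x_0)\ge\frac4s\,e^{-2\tau/K}=\frac4s\,N^{-2/(K+3)}.
$$
If two sampling distributions have divergence at most $C$, every test errs with probability at least $e^{-C}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects the density value nearest to $\widehat f$. We obtain $\mathcal R_N(x_0)\ge cN^{-2/(K+3)}$.

### D.3 Lower Bound at Other Points

Under the last assumption of the proposition, the region
$$
\mathcal D=\{(y,p):0<y<L,\ \min_iF_i(y)<p<\max_iF_i(y)\}
$$
is open and connected. Given $x\in(0,L)$, move vertically from $(x_0,p_0)$ into $\mathcal D$. Then follow finitely many horizontal and vertical segments in $\mathcal D$ to a point with abscissa $x$.

Each move can be made by averaging, in the corresponding direction and with weight less than one, with a basis function whose graph lies beyond the end of the segment. Apply these operations to every $G(\tau,\theta,\cdot)$. They do not depend on $\tau$ or $\theta$, and the resulting members of $\mathcal M$ pass through a common point with abscissa $x$.

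At the common point, each operation takes an arithmetic or harmonic mean of the slope with a fixed number. On $[1/K,K]$, this map has derivative bounded away from zero. Hence the gap between the two densities shrinks by at most a constant factor.

It remains to check that (12) survives. Vertical averaging with a basis function multiplies $u$ and $v$ by $1-w$ and replaces $z$ by $(1-w)z+O(1)$. Passing from $G$ to its inverse replaces $(u,z,v)$ by
$$
\Bigl(-\frac ug,\ -\frac z{g^3},\ -\frac v{g^2}+\frac{uz}{g^3}\Bigr),
$$
and replaces $dx$ by $g\,dx$. Each of these changes increases the left side of (12) by at most a constant factor. Horizontal averaging consists of an inversion, a vertical average and another inversion, so it has the same property. The two-hypothesis argument therefore applies at $x$. $\square$
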